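# Globally convergent learning dynamics in extremum seeking

Claude

*Autonomous unpublished manuscript*

### Cooperative objectives, a sawtooth dither and one period of memory

**Abstract.** Extremum seeking averages the gradient of an unknown objective, and it has been suggested that this averaging can remove local minima. We prove such a result for a modified scheme, which averages along the previous period of a slow sawtooth dither. We assume that the gradient is Lipschitz, that the gradient flow preserves the order induced by some convex cone, and that two strictly ordered points are known at which this flow points inwards. The cone itself may be unknown. After a change of variables, this covers every smooth scalar function on an interval and every smooth submodular function on a box. The idealized learning dynamics have exactly one equilibrium. They approach it from every initial condition, at an exponential rate that depends only on two design parameters. The implemented scheme brings the mean cost within any prescribed tolerance of the global minimum over the order interval between the two points, using polynomially many measurements. Polynomial global minimization thus extends from submodular functions to orders that are not lattices.

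## 1 Introduction

An extremum seeking (ES) system minimizes a map $F$ that is accessible only through measurements. It perturbs the input periodically and converts the response into a slow drift, called the *learning dynamics* (LD). The classical theory [2–4] shows that for suitable parameters the LD follow the gradient flow of $F$. They therefore share its local minima.

Several approaches address this limitation. The scheme in [5] shrinks a large dither amplitude. It requires a condition on a bifurcation diagram, which can fail for scalar polynomials of degree six. The analysis in [6] allows local minima that are small on the scale of the dither. Sampled-data schemes [7] handle all Lipschitz objectives, but for that class the worst-case effort is exponential in the dimension.

Wildhagen, Michalowsky, Feiling and Ebenbauer [1] showed that the LD move approximately along an averaged gradient, and interpreted them as descent on a function $L_\omega$ different from $F$. They asked whether a long dither period can make this function convex, so that the LD reach the global minimizer of a non-convex $F$. Averaging over the state space with a fixed centered kernel does not achieve global convergence, even in one dimension (Example 1).

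This paper shows that averaging in time does achieve it for *cooperative* objectives, whose gradient flow preserves a cone order. We assume a Lipschitz gradient and two known points $a,b$ that bracket the search region. The ES system of [1] is kept as an inner loop. We add a slow sawtooth dither in the direction $b-a$, and a moving average of the states stored during its previous period. There are three contributions.

First, we identify the function that the idealized LD minimize. It need not be convex, but it has exactly one critical point, however many local minima $F$ has. The LD converge to that point at a rate independent of the objective, the cone and the dimension (Theorem 1).

Second, the implemented scheme reaches any prescribed accuracy in the global minimum after polynomially many measurements (Theorem 2). Its parameters are constant, and no gap between local and global minimal values is assumed.

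Third, we obtain a complexity result (Corollary 2). For the positive orthant, cooperative means submodular. Polynomial algorithms for that case are due to Bach [9] and to Axelrod, Liu and Sidford [10], under weaker smoothness assumptions. They use the Lovász extension, and hence the lattice operations in known coordinates. Our bound holds for arbitrary and unknown cones. We are not aware of an earlier polynomial bound in this generality.

Several ideas come from elsewhere. The escape of coupled monotone recursions from local minima of a potential is known in coding theory as threshold saturation [11]. Closest to our work are the results of Yedla, Jian, Nguyen and Pfister [12]. They locate the fixed points of scalar chains, and of componentwise ordered chains with an energy gap to a known fixed point. Comparison with shifted solutions is the sliding method [13], whose dynamic form appears in [14]. Coupled local minimizers were proposed in [15], and ES was combined with iterative learning in [16]. The step added here is that a sawtooth along $b-a$ turns sliding into a robust contraction with universal constants.

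Section 2 introduces the class of objectives. Section 3 presents the scheme and the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Methods

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm. Let $K\subset\mathbb R^n$ be a closed, convex, pointed cone, with dual cone $K^*=\{\lambda:\langle\lambda,v\rangle\ge0\text{ for all }v\in K\}$. We write $x\preceq y$ if $y-x\in K$. Fix $a,b$ such that $e:=b-a$ is interior to $K$, and set
$$X=\{x:a\preceq x\preceq b\},\qquad \|v\|_e=\min\{t\ge0:-te\preceq v\preceq te\}.$$
The set $X$ is compact and convex, and $\|x-y\|_e\le1$ for $x,y\in X$. Let $r,R>0$ satisfy
$$r\|v\|_e\le|v|\le R\|v\|_e\quad\text{for all }v. \tag{1}$$
One may take for $R$ the diameter of $X$, and for $r$ the diameter of its largest inscribed ball.

### 2.2 Cooperative Objectives

We seek $F^*=\min_XF$ under the following assumptions.

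*A1:* $F\in\mathcal C^1(\mathbb R^n)$, and $\nabla F$ is $\Lambda$-Lipschitz with $\Lambda>0$.

*A2:* If $x\preceq y$ are in $X$, and $\lambda\in K^*$ satisfies $\langle\lambda,y-x\rangle=0$, then $\langle\lambda,\nabla F(y)-\nabla F(x)\rangle\le0$.

*A3:* $\nabla F(a)\preceq0\preceq\nabla F(b)$.

Assumption A2 is the Kamke condition for the flow $\dot x=-\nabla F(x)$ to preserve the order [17]. It is void for $n=1$. For $K=\mathbb R^n_+$ it says that $\partial_iF$ is nonincreasing in $x_j$ for $j\ne i$, that is, $F$ is submodular. Assumption A3 generalizes the scalar bracket $F'(a)\le0\le F'(b)$.

### 2.3 Implicit Gradient Step

For $0<h\le1/(2\Lambda)$, let $P(z)$ be the minimizer over $\mathbb R^n$ of the strongly convex function $hF(x)+\frac12|x-z|^2$. Equivalently,
$$P(z)=z-h\nabla F(P(z)). \tag{2}$$
By (2), $P$ is $2$-Lipschitz. It is a local operation, which fixes every critical point of $F$.

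**Lemma 1.** Suppose that A1–A3 hold. If $a\preceq z\preceq z'\preceq b$, then $a\preceq P(z)\preceq P(z')\preceq b$. Moreover, for $x\in X$ and $y\in\mathbb R^n$,
$$|\nabla F(x)|^2\le6\Lambda\,(F(x)-F^*),\qquad F(y)-F^*\le2(F(x)-F^*)+2\Lambda|y-x|^2. \tag{3}$$

The proof is given in Appendix 6.5.

## 3 Main Results

### 3.1 Extremum Seeking with a Sawtooth Dither

A *local seeker of accuracy $\eta$* is any procedure which, started at $z\in X$, ends at a point $y$ with $|y-P(z)|\le\eta$. The main example is the ES system with sequential dither from [1]. With $\omega=2\pi/h$, it runs
$$\dot x_i=\sqrt\omega\,\big(F(x)\sin\omega t-2\cos\omega t\big),\qquad t\in[(i-1)h,ih), \tag{4}$$
for $i=1,\dots,n$, holding the other coordinates constant. Lemma 2 in the Appendix bounds its accuracy.

We divide time into *sweeps* $k=1,2,\dots$, each consisting of $M$ slots. Slot $j$ has phase $s_j=(j-\frac12)/M$. The sawtooth dither is
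$$\rho(s)=a+\tfrac{1+2s}{4}\,e,\qquad s\in[0,1).$$
Choose a weight $\alpha\in(0,1)$ and an odd window length $w<M$. In slot $j$ of sweep $k+1$, the local seeker is started at
$$z_j^{k+1}=\frac{1-\alpha}{w}\sum_{|i|<w/2}y^k_{j+i}+\alpha\rho(s_j), \tag{5}$$
and its end point is stored as $y_j^{k+1}$. In the sum we put $y_j^k=a$ for $j\le0$ and $y_j^k=b$ for $j>M$. The cone does not appear in the scheme.

To describe the LD, we let the phase vary continuously. A *profile* is a measurable map $p:\mathbb R\to X$ with $p=a$ on $(-\infty,0)$ and $p=b$ on $[1,\infty)$. For a relative window length $\tau\in(0,1)$, define
$$\mathcal Ap(s)=\frac1\tau\int_{s-\tau/2}^{s+\tau/2}p(u)\,du,\qquad Zp=(1-\alpha)\mathcal Ap+\alpha\rho .$$
The LD are
$$p_{k+1}(s)=P\big(Zp_k(s)+d_k(s)\big),\qquad s\in[0,1), \tag{6}$$
with the values outside $[0,1)$ kept fixed. The disturbance $d_k$ accounts for sampling and for the error of the local seeker. The *idealized* LD have $d_k=0$.

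The function that takes the place of $L_\omega$ is
$$L(p)=\int_0^1\Big(hF(p)+\frac\alpha2|p-\rho|^2\Big)ds+\frac{1-\alpha}{4\tau}\iint_{|s-u|\le\tau/2}|p(s)-p(u)|^2\,ds\,du, \tag{7}$$
where $s$ and $u$ range over $\mathbb R$ in the double integral. Its gradient in $L^2([0,1);\mathbb R^n)$ is
$$\nabla L(p)=h\nabla F(p)+p-Zp.$$
By (2), the idealized LD are a gradient recursion on $L$ with unit step, in which $\nabla F$ is evaluated implicitly. Their equilibria are the profiles with $\nabla L(p)=0$ on $[0,1)$.

**Theorem 1.** Suppose that A1–A3 hold, $0<h\le1/(2\Lambda)$ and $\alpha,\tau\in(0,1)$. Let $p_0$ be any profile, and let the $d_k$ be measurable with $\|d_k(s)\|_e\le\delta\le\alpha/4$. Set
$$\theta_k=\Big(1+\frac{\alpha\tau}2\Big)^{-k}+\frac{2\delta}\alpha. \tag{8}$$

(i) The idealized LD have exactly one equilibrium $p_*$. It is nondecreasing with respect to $\preceq$ and minimizes $L$ among all profiles. If $\delta=0$, then $L(p_k)$ is nonincreasing.

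(ii) Every $p_k$ is a profile, and for all $s$ and $k$,
$$p_*(s-\theta_k)\preceq p_k(s)\preceq p_*(s+\theta_k),\qquad |p_{k+1}(s)-p_*(s)|\le2R\Big(\frac{\theta_k}\tau+\delta\Big). \tag{9}$$

(iii) The mean cost satisfies
$$\int_0^1F(p_k(s))\,ds-F^*\le\frac{R^2}h\Big(\alpha+\frac\tau4\Big)+4\Lambda R^2\theta_k. \tag{10}$$

The proof is given in Appendix 6.1.

The mechanism can be pictured as follows. A profile may rest at different local minima during different parts of the sweep. The moving average lets neighbouring plateaus compete, and the cheaper one spreads. A smaller $\tau$, which means a longer sweep for a given window, reduces the share of time spent between plateaus. The sawtooth pushes every shifted copy of $p_*$ back, with a force proportional to the shift. This force and the slope of a moving average are both measured in multiples of $e$. For this reason, no property of $F$ or $K$ enters (8).

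### 3.2 Global Convergence from Measurements

We now return to the implemented scheme (5).

**Theorem 2.** Suppose that A1–A3 hold, $0<h\le1/(2\Lambda)$ and $0<\varepsilon\le\Lambda R^2$. Put
$$\kappa=\frac{\Lambda R^2}\varepsilon,\qquad\alpha=\frac{h\Lambda}{16\kappa},\qquad\eta=\frac{r\alpha}{320\kappa},\qquad k_0=\big\lceil5\alpha^{-2}\log(80\kappa)\big\rceil .$$
Let $w$ be the least odd integer with $w\ge160\kappa/\alpha$, and let $M=w\lceil1/\alpha\rceil$. Run (5) with a local seeker of accuracy $\eta$, from any initial values $y_j^0$ within distance $\eta$ of $X$. Then all $z_j^k$ lie in $X$, and
$$\frac1M\sum_{j=1}^MF(z_j^k)\le F^*+\varepsilon\qquad\text{for all }k\ge k_0. \tag{11}$$
Suppose in addition that $F$ has a unique minimizer $x^*$ on $X$, and let $\sigma\in(0,\frac12)$. Then, for all sufficiently small $\varepsilon$,
$$|z_j^k-x^*|\le\sigma\qquad\text{whenever }k\ge k_0\text{ and }\sigma\le s_j\le1-\sigma. \tag{12}$$

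The proof is given in Appendix 6.2. By (12), the state sampled in the middle of each sweep enters a prescribed neighbourhood of the global minimizer and stays there. Two choices of the local seeker give the following corollaries, proved in Appendix 6.3.

**Corollary 1.** Suppose that A1–A3 hold and $0<\varepsilon\le\Lambda R^2$. Let $B\ge\max\{1,\Lambda\}$ bound $|F|$ and $|\nabla F|$ within distance $1$ of $X$. There is an $\omega$ such that Theorem 2 applies to the local seeker (4), and the time average of $F(x(t))$ over each sweep $k\ge k_0$ is at most $F^*+2\varepsilon$. Both $\omega$ and the number $nMk_0$ of dither periods in the transient are bounded by a polynomial in $n$, $B$, $R$, $1/r$ and $1/\varepsilon$.

**Corollary 2.** Suppose that A1–A3 hold and $\kappa=\Lambda R^2/\varepsilon\ge1$. Given $a,b,\Lambda,r,R,\varepsilon$, but not $K$, a deterministic algorithm finds $x\in X$ with $F(x)\le F^*+\varepsilon$ using
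$$\mathcal O\big(\kappa^5\log(2\kappa)\log(2\kappa R/r)\big)$$
evaluations of $F$ and $\nabla F$. The implied constant is absolute. Without gradients, $n+1$ times as many evaluations of $F$ suffice.

**Remark 1.** The parameters in Theorem 2 do not vary in time. Suppose that, between two sweeps, $F$ is replaced by another objective satisfying the same assumptions with the same constants. Then (11) holds for the new objective $k_0$ sweeps later, without any reset.

**Remark 2.** In the submodular case, a nondecreasing profile is a tuple of quantile functions, and $\int_0^1F(p)\,ds$ is a convex function of the corresponding distributions [9]. We know of no such convex reformulation for general cones, and the proofs do not use one.

### 3.3 The Role of the Assumptions

The next result shows that neither cooperativity nor knowledge of the pair $a,b$ can simply be dropped.

**Proposition 1.**

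(i) Let $K=\mathbb R_+^n$, and let $F\in\mathcal C^2$ satisfy A1 without being submodular. Then there are a box $X$ and a separable function $f(x)=\sum_if_i(x_i)$ with the following properties. The objective $F+f$ satisfies A1 and A3. For all admissible $h,\alpha,\tau$, its idealized LD have a solution whose mean cost exceeds $\min_X(F+f)$ by a fixed positive constant.

(ii) On $X=[-n^{-1/2},n^{-1/2}]^n$ there is a finite family of objectives with $\Lambda=3$ and the following properties. Each member satisfies A3 for the positive orthant, and A1–A3 for some orthant and the corresponding pair of opposite vertices. Consider any randomized method that evaluates $F$ and $\nabla F$ at $N$ points of norm at most $4$ and returns a point of $X$. For some member, its probability of an error below $\frac14$ is at most $(N+1)\exp(-n/2048)$.

The proof is given in Appendix 6.4. Separable terms preserve submodularity. By (i), the submodular functions are therefore exactly the $\mathcal C^2$ objectives satisfying A1 for which (10) holds on every box and under every separable perturbation compatible with A1 and A3. We do not claim that the solution in (i) is stable.

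## 4 Examples

**Example 1.** In one dimension, classical averaged ES is the gradient flow of a kernel average $F_\mu(x)=\int F(x+u)\,\mu(du)$; see [8]. Let $F(x)=x^2-W(x)$, where $W\ge0$ is smooth and supported in $[\frac34,\frac54]$, with $W(1)=2$ and $\int W<\frac18$. Then $F^*\le-1$.

Let $\mu$ be any compactly supported probability measure with mean zero. Then $F_\mu=x^2+c-W_\mu$ for a constant $c$, and $\int W_\mu<\frac18<\int_0^{3/4}x^2dx$. Hence some $x_1\in(0,\frac34]$ has $F_\mu(x_1)>c\ge F_\mu(0)$. The gradient flow of $F_\mu$ started at $0$ thus stays to the left of $\frac34$, where $F\ge0$. No such kernel gives global convergence. In contrast, A1–A3 hold on $[-2,2]$, so Theorem 2 applies.

**Example 2.** Let $f$ be any submodular function on $[-1,1]^n$ with a $\Lambda_f$-Lipschitz gradient, and set
$$F(x)=f(\sin x_1,\dots,\sin x_n),\qquad X=[-\tfrac\pi2,\tfrac\pi2]^n .$$
Since $\partial_iF=\cos x_i\,\partial_if$, A2 is inherited and A3 holds with equality. A1 holds with $\Lambda=\Lambda_f+\max_i\sup|\partial_if|$. No bracket is thus needed for $f$, and all measurements are taken inside its domain.

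Here $r=\pi$ and $R=\pi\sqrt n$. For bounded $\Lambda$ and a fixed error $\varepsilon/n$ per coordinate, Corollary 2 uses $\mathcal O(\log n)$ gradients or $\mathcal O(n\log n)$ measurements. The same bounds hold for $F(Ux)$ with an unknown orthogonal matrix $U$, provided that the two corresponding corners are known.

**Example 3.** Consider $N$ agents with states $x_i\in\mathbb R^m$, $m\ge3$, and
$$F(x)=\sum_if_i(x_i)+\sum_{i<j}c_{ij}|x_i-x_j|^2,\qquad c_{ij}\ge0 .$$
Write $x_i=(t,y)\in\mathbb R\times\mathbb R^{m-1}$. Assume that each $f_i\in\mathcal C^2$ has a bounded Hessian, that $\nabla f_i(x_i)-x_i$ is bounded, and that $\nabla_y^2f_i-(\partial_t^2f_i)I$ is positive semidefinite. The mixed derivatives may have any sign.

Let $K$ be the product of the self-dual cones $\{|y|\le t\}$. In one factor, nonzero orthogonal pairs are positive multiples of $v=(1,u)$ and $\lambda=(1,-u)$ with $|u|=1$. For these,
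$$\lambda^\top\nabla^2f_i\,v=\partial_t^2f_i-u^\top\nabla_y^2f_i\,u\le0 .$$
A coupling term contributes $-2c_{ij}(\langle\lambda_i,v_j\rangle+\langle\lambda_j,v_i\rangle)\le0$. Thus A2 holds. Take $b_i=-a_i=(c,0)$ with $c$ large. Then A3 holds, and $X$ contains all minimizers over $\mathbb R^{Nm}$.

With double-well $f_i$ and weak coupling, $F$ has $2^N$ local minima. The order is not a lattice, and $F$ need not be submodular, but Theorem 2 still gives the global minimum to any tolerance.

## 5 Summary

For objectives satisfying A1–A3, a sawtooth dither and one period of memory turn a local ES loop into a global one. The idealized LD descend on a function with a single critical point and converge at a universal rate. The implemented scheme needs polynomially many measurements and no knowledge of the cone beyond the pair $a,b$ and the bounds in (1). The results concern the scheme with memory, not the unmodified system of [1]. The exponents are large and have not been optimized.

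## 6 Appendix

### 6.1 Proof of Theorem 1

The proof has four parts. We compare two solutions up to a shift, deduce convergence, bound the cost of the equilibrium, and transfer this bound to all solutions.

**1) Comparison up to a shift.** For every profile $p$, we have $\mathcal Ap(s)\in X$ by convexity. Hence
$$a+\tfrac\alpha4e\preceq Zp(s)\preceq b-\tfrac\alpha4e,\qquad s\in[0,1).$$
Since $\delta\le\alpha/4$, the argument of $P$ in (6) lies in $X$. By Lemma 1, every $p_k$ is a profile. Furthermore,
$$\mathcal Ap(s')-\mathcal Ap(s)=\frac1\tau\int_s^{s'}\big(p(u+\tfrac\tau2)-p(u-\tfrac\tau2)\big)du,$$
so that
$$\|\mathcal Ap(s')-\mathcal Ap(s)\|_e\le|s'-s|/\tau. \tag{13}$$

Let $p_k$ and $q_k$ be solutions of (6). Suppose that one of them, in either order, is undisturbed, and that the other has disturbances bounded by $\delta$. We claim that
$$p_k(s)\preceq q_k(s')\qquad\text{whenever }s'\ge s+\theta_k. \tag{14}$$
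This is trivial if $s<0$ or $s'\ge1$. In particular it holds for $k=0$, because $\theta_0\ge1$.

Assume (14) for $k$, and put $\Delta=\theta_k-\theta_{k+1}>0$. By (8),
$$\frac\alpha2\theta_{k+1}=\frac\Delta\tau+\delta. \tag{15}$$
Let $s,s'\in[0,1)$ with $s'\ge s+\theta_{k+1}$. Then $s'+\Delta\ge s+\theta_k$. Averaging (14) and using (13) gives
$$\mathcal Ap_k(s)\preceq\mathcal Aq_k(s'+\Delta)\preceq\mathcal Aq_k(s')+\frac\Delta\tau e .$$
Also $\rho(s')-\rho(s)\succeq\frac12\theta_{k+1}e$. With (15), we obtain
$$Zq_k(s')-Zp_k(s)\succeq\Big(\frac\alpha2\theta_{k+1}-\frac\Delta\tau\Big)e=\delta e .$$
The two arguments of $P$ therefore remain ordered after the disturbance is added. Lemma 1 gives (14) for $k+1$.

**2) The equilibrium.** Applying (14) in both orders, together with (13), yields $\|\mathcal Ap_k(s)-\mathcal Aq_k(s)\|_e\le\theta_k/\tau$. Since $P$ is $2$-Lipschitz,
$$|p_{k+1}(s)-q_{k+1}(s)|\le2R(\theta_k/\tau+\delta). \tag{16}$$
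Take $\delta=0$ and $q_k=p_{k+l}$ with $l\ge0$. Then (16) shows that $p_k$ is uniformly Cauchy. Its limit $p_*$ is an equilibrium by continuity, and (16) shows that there is no other.

Taking $p_k=q_k=p_*$ and $\delta=0$ in (14), and letting $k\to\infty$, shows that $p_*$ is nondecreasing. Comparing a disturbed solution with $p_*$ in (14) and (16) proves (ii).

**3) The cost of the equilibrium.** Let $p$ be a profile, $p^+=P(Zp)$ and $v=p^+-p$. The function $v$ vanishes outside $[0,1)$. In this part, norms and inner products are those of $L^2$.

Let $Q$ be the sum of the two quadratic terms in (7). Then
$$Q(p^+)-Q(p)=\langle p-Zp,v\rangle+\tfrac12\|v\|^2-\tfrac{1-\alpha}2\langle v,\mathcal Av\rangle .$$
By (2), $h\nabla F(p^+)=Zp-p^+$. With A1 and $h\Lambda\le\frac12$, this gives
$$h\int_0^1\big(F(p^+)-F(p)\big)ds\le\langle Zp-p^+,v\rangle+\tfrac14\|v\|^2 .$$
The Fourier multiplier of $\mathcal A$ has the form $\sin u/u$, which is at least $-1/\pi$. Adding the two relations, we obtain
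$$L(p^+)-L(p)\le\Big(-\frac14+\frac1{2\pi}\Big)\|v\|^2\le0 .$$
Every undisturbed solution converges uniformly to $p_*$. Thus $L(p_*)\le L(p)$ for all profiles $p$, which completes (i).

Now let $p$ be constant on $[0,1)$ and equal to a minimizer of $F$ on $X$. The double integral in (7) then involves only pairs $(s,u)$ separated by $0$ or by $1$. These pairs have area at most $\tau^2/2$. Hence $L(p)\le hF^*+\frac\alpha2R^2+\frac\tau8R^2$. Since $Q\ge0$,
$$\int_0^1F(p_*)\,ds-F^*\le\frac{R^2}h\Big(\frac\alpha2+\frac\tau8\Big). \tag{17}$$

**4) The cost of an arbitrary solution.** Put $\theta=\theta_k$ and $v=p_k-p_*$. By (9) and the monotonicity of $p_*$,
$$\pm v(s)\preceq p_*(s+\theta)-p_*(s-\theta).$$
At the points $s+2\theta i$, $i\in\mathbb Z$, only finitely many terms are nonzero, and the right-hand sides telescope to $e$. For every choice of signs, therefore,
$$\Big\|\sum_i\pm v(s+2\theta i)\Big\|_e\le1 .$$
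By (1), each signed sum has Euclidean norm at most $R$. Averaging its square over all signs gives $\sum_i|v(s+2\theta i)|^2\le R^2$. Integration over $s\in[0,2\theta)$ yields
$$\int_0^1|p_k-p_*|^2ds\le2\theta_kR^2 .$$
Apply (3) with $x=p_*(s)$ and $y=p_k(s)$, integrate, and use (17). This proves (10). ∎

### 6.2 Proof of Theorem 2

Set $\tau=w/M\in[\alpha/2,\alpha]$ and
$$\delta=\frac\eta r+\frac1{2w}\le\frac\alpha{160\kappa}.$$
We define profiles that are constant on each slot $I_j=[\frac{j-1}M,\frac jM)$. On $I_j$, let $p_0$ be a point of $X$ within distance $\eta$ of $y_j^0$, and let $p_k=P(z_j^k)$ for $k\ge1$.

Suppose that $p_k$ is a profile and that $|y_j^k-p_k(s_j)|\le\eta$ for all $j$. The value $\mathcal Ap_k(s_j)$ is the mean of $p_k$ over the $w$ slots centered at $I_j$. Hence $\|z_j^{k+1}-Zp_k(s_j)\|_e\le\eta/r$. By (13), for $s\in I_j$,
$$\|Zp_k(s)-Zp_k(s_j)\|_e\le\frac1{2M}\Big(\frac{1-\alpha}\tau+\frac\alpha2\Big)\le\frac1{2w}.$$
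Thus $z_j^{k+1}=Zp_k(s)+d_k(s)$ with $\|d_k(s)\|_e\le\delta$. As in part 1 of Appendix 6.1, $z_j^{k+1}\in X$. Lemma 1 and the accuracy of the local seeker then give the supposition for $k+1$. By induction, $p_k$ solves (6), and Theorem 1 applies.

Since $\log(1+\alpha\tau/2)\ge\alpha^2/5$, we have $\theta_k\le1/(40\kappa)$ for $k\ge k_0$. The right-hand side of (10) is then at most $\frac5{64}\varepsilon+\frac1{10}\varepsilon\le\frac15\varepsilon$. For $z\in X$ and $p=P(z)$, (2) and (3) give
$$F(z)-F^*\le2(F(p)-F^*)+2\Lambda h^2|\nabla F(p)|^2\le5(F(p)-F^*).$$
This proves (11).

Now let $x^*$ be the unique minimizer. By (17), there are $s_-\in[0,\frac\sigma2]$ and $s_+\in[1-\frac\sigma2,1)$ with $F(p_*(s_\pm))\le F^*+2\varepsilon/\sigma$. By compactness, $p_*(s_\pm)\to x^*$ as $\varepsilon\to0$. For small $\varepsilon$ and $k\ge k_0$, we also have $\theta_k\le\sigma/2$. Then (9) gives $p_*(s_-)\preceq p_k(s_j)\preceq p_*(s_+)$ for $s_j\in[\sigma,1-\sigma]$, and so
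$$\|p_k(s_j)-x^*\|_e\le\max_\pm\|p_*(s_\pm)-x^*\|_e .$$
Finally, $\nabla F(x^*)=0$ by (3), so (2) implies $|z_j^k-x^*|\le\frac32|p_k(s_j)-x^*|$. This proves (12). ∎

### 6.3 Proofs of the Corollaries

*Corollary 1.* With the constant $C$ of Lemma 2, take the largest $h\le1/(2\Lambda)$ such that
$$CB^4nh\le1,\qquad CB^3\sqrt{nh}\le\frac{r\varepsilon^2}{5120\,BR^4},\qquad CB^2\sqrt h\le\varepsilon .$$
Theorem 2 requires the accuracy $\eta=rh\varepsilon^2/(5120\,\Lambda R^4)$. By Lemma 2, the first two conditions provide it. The third ensures $F(x(t))\le F(z_j^k)+\varepsilon$ throughout each slot. The quantities $1/h$, $\kappa$ and $1/\alpha=16R^2/(h\varepsilon)$ are polynomially bounded, and hence so are $M$ and $k_0$. ∎

*Corollary 2.* Take $h=1/(2\Lambda)$ and $y_j^0=a$ for $1\le j\le M$. Then $M=\mathcal O(\kappa^3)$ and $k_0=\mathcal O(\kappa^2\log(2\kappa))$.

As the local seeker, iterate $x\mapsto z-h\nabla F(x)$ from $x=z$. This map is a contraction with factor $\frac12$ and fixed point $P(z)$, and $|z-P(z)|\le R$. If each gradient has error at most $\Lambda\eta/2$, the error after $l$ steps is at most $2^{-l}R+\eta/2$. Thus $l=\mathcal O(\log(2\kappa R/r))$ steps give accuracy $\eta$.

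Forward differences with step $\eta/\sqrt n$ achieve this gradient error with $n+1$ values of $F$. By (11), the best of the points $z_j^{k_0}$ is the required output. ∎

### 6.4 Proof of Proposition 1

**(i)** After relabeling, $\partial_1\partial_2F(c)>0$ at some point $c$. Let $X$ be the box with center $c$ and diagonal $e=(1,1,\beta,\dots,\beta)$, where $\beta>0$. Define $f_i$ by
$$f_i'(c_i+te_i)=-\partial_iF(c+te),\qquad t\in\mathbb R,$$
where $e_i$ is the $i$-th entry of $e$. Then $G=F+f$ satisfies A1, and $\nabla G=0$ on the line $c+\mathbb Re$. Hence A3 holds, $G$ is constant on this line, and the map $P$ associated with $G$ fixes each of its points. A profile with values on the line stays there under the idealized LD, and its mean cost is $G(c)$.

Differentiating $\partial_1G=0$ along the line gives
$$\partial_1^2G(c)=-\partial_1\partial_2F(c)-\beta\sum_{i\ge3}\partial_1\partial_iF(c),$$
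which is negative for small $\beta$. Therefore $G(c)>\min_XG$.

**(ii)** For a vertex $v$ of $X$, let
$$F_v(x)=\tfrac12|x|^2-\psi(\langle v,x\rangle),\qquad\psi(0)=0,\qquad\psi'(t)=\min\{1,\max\{0,4t-\tfrac12\}\}.$$
A1 holds with $\Lambda=3$. Since $0\le\psi'\le1$, A3 holds for every orthant and its pair of vertices. For the orthant containing $v$, the map $x\mapsto\psi'(\langle v,x\rangle)v$ preserves the order, which gives A2. Moreover, $F_v(v)=-\frac14$.

Wherever $\langle v,x\rangle\le\frac18$, the value and gradient of $F_v$ agree with those of $\frac12|x|^2\ge0$. Run the method on $\frac12|x|^2$, and draw $v$ uniformly and independently. By Hoeffding's inequality, each query point and the output satisfy $\langle v,x\rangle>\frac18$ with probability at most $\exp(-n/2048)$. If none of them does, the run on $F_v$ is identical and has error at least $\frac14$. A union bound and averaging over $v$ prove the claim. ∎

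### 6.5 Proof of Lemma 1

Minimize
$$hF(x)+\tfrac12|x-z|^2+hF(y)+\tfrac12|y-z'|^2$$
subject to $x-a\in K$, $y-x\in K$ and $b-y\in K$. Let $(x,y)$ be the minimizer, and put
$$u=z-x-h\nabla F(x),\qquad v=z'-y-h\nabla F(y).$$
The three constraint sets have the common interior point $(a+\frac13e,a+\frac23e)$. The normal cone of their intersection is therefore the sum of their normal cones [18, Cor. 23.8.1]. Hence there are $\lambda_1,\lambda_2,\lambda_3\in K^*$, orthogonal to $x-a$, $y-x$ and $b-y$ respectively, with
$$u=\lambda_2-\lambda_1,\qquad v=\lambda_3-\lambda_2 .$$
By A2 and A3,
$$\begin{aligned}
\langle\lambda_1,u\rangle&=\langle\lambda_1,z-a\rangle-h\langle\lambda_1,\nabla F(x)\rangle\ge-h\langle\lambda_1,\nabla F(a)\rangle\ge0,\\
\langle\lambda_2,v-u\rangle&=\langle\lambda_2,z'-z\rangle-h\langle\lambda_2,\nabla F(y)-\nabla F(x)\rangle\ge0,\\
\langle\lambda_3,v\rangle&=\langle\lambda_3,z'-b\rangle-h\langle\lambda_3,\nabla F(y)\rangle\le-h\langle\lambda_3,\nabla F(b)\rangle\le0 .
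\end{aligned}$$
It follows that
$$|u|^2+|v|^2=-\langle\lambda_1,u\rangle-\langle\lambda_2,v-u\rangle+\langle\lambda_3,v\rangle\le0.$$
Thus $x=P(z)$ and $y=P(z')$, which is the first claim.

For (3), use $h=1/(2\Lambda)$ and let $x\in X$. Since $P(x)\in X$, A1 gives
$$F^*\le\min_y\big(F(y)+\Lambda|y-x|^2\big)\le F(x)-\frac{|\nabla F(x)|^2}{6\Lambda}.$$
The second inequality in (3) follows from the first and from
$$F(y)-F(x)\le|\nabla F(x)|\,|y-x|+\frac\Lambda2|y-x|^2\le\frac{|\nabla F(x)|^2}{6\Lambda}+2\Lambda|y-x|^2 .\qquad∎$$

### 6.6 Auxiliary Lemma 2

**Lemma 2.** Suppose that A1–A3 hold, and let $B$ be as in Corollary 1. There is an absolute constant $C\ge2$ with the following property. If $CB^4nh\le1$, then the solution of (4) from $z\in X$ stays within distance $CB\sqrt h$ of $z$, and
$$|x(nh)-P(z)|\le CB^3\sqrt n\,h^{3/2}.$$

*Proof.* Consider the period in which coordinate $i$ moves, starting at a point $x^0$ within distance $\frac12$ of $X$. Let $\xi(t)$, $0\le t\le h$, be the displacement. As long as the state is within distance $1$ of $X$, we have $|\dot\xi|\le3B\sqrt\omega$. Thus $\xi=\mathcal O(B\sqrt h)$, and for large $C$ the state remains in that region.

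Substituting $F(x(t))=F(x^0)+\mathcal O(B^2\sqrt h)$ in (4) gives $\xi=\xi_0+\mathcal O(B^2h)$, where
$$\xi_0(t)=\omega^{-1/2}\big(F(x^0)(1-\cos\omega t)-2\sin\omega t\big).$$
Hence $F(x(t))=F(x^0)+\partial_iF(x^0)\xi_0(t)+\mathcal O(B^3h)$, and
$$\xi(h)=\sqrt\omega\int_0^hF(x(t))\sin\omega t\,dt=-h\,\partial_iF(x^0)+\mathcal O(B^3h^{3/2}).$$
In particular $\xi(h)=\mathcal O(Bh)$. By induction over $i$, all starting points $x^0$ lie within distance $\mathcal O(B\sqrt n\,h)$ of $z$. This distance is $\mathcal O(B\sqrt h)$, and is at most $\frac12$ for large $C$.

Also $|P(z)-z|\le Bh$. Replacing $h\,\partial_iF(x^0)$ by $h\,\partial_iF(P(z))$ therefore costs $\mathcal O(B^2\sqrt n\,h^2)=\mathcal O(B^2h^{3/2})$. By (2), each coordinate of $x(nh)-P(z)$ is $\mathcal O(B^3h^{3/2})$. ∎

## References

[1] S. Wildhagen, S. Michalowsky, J. Feiling, C. Ebenbauer, "Characterizing the learning dynamics in extremum seeking," arXiv:1809.04532, 2018.

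[2] M. Krstić, H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica* 36, 2000.

[3] Y. Tan, D. Nešić, I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica* 42, 2006.

[4] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica* 49, 2013.

[5] Y. Tan, D. Nešić, I. Mareels, A. Astolfi, "On global extremum seeking in the presence of local extrema," *Automatica* 45, 2009.

[6] N. Mimmo, L. Marconi, G. Notarstefano, "Uniform non-convex optimisation via extremum seeking," arXiv:2206.02313, 2022.

[7] S. Z. Khong, D. Nešić, C. Manzie, Y. Tan, "Multidimensional global extremum seeking via the DIRECT optimisation algorithm," *Automatica* 49, 2013.

[8] A. Williams, "Multivariable extremum seeking for locally Lipschitz objectives," arXiv:2609.04401, 2026.

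[9] F. Bach, "Submodular functions: from discrete to continuous domains," *Math. Program.* 175, 2019.

[10] B. Axelrod, Y. P. Liu, A. Sidford, "Near-optimal approximate discrete and continuous submodular function minimization," *Proc. SODA*, 2020.

[11] S. Kudekar, T. Richardson, R. Urbanke, "Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory* 57, 2011.

[12] A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory* 60, 2014; and "A simple proof of threshold saturation for coupled vector recursions," *Proc. IEEE Inf. Theory Workshop*, 2012.

[13] H. Berestycki, L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasil. Mat.* 22, 1991.

[14] X. Chen, "Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations," *Adv. Differential Equations* 2, 1997.

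[15] J. A. K. Suykens, J. Vandewalle, B. De Moor, "Intelligence and cooperative search by coupled local minimizers," *Int. J. Bifurcation and Chaos* 11, 2001.

[16] Z. Cao, H.-B. Dürr, C. Ebenbauer, F. Allgöwer, F. Gao, "Iterative learning and extremum seeking for repetitive time-varying mappings," arXiv:1509.01912, 2015.

[17] M. W. Hirsch, H. L. Smith, "Monotone dynamical systems," in *Handbook of Differential Equations: Ordinary Differential Equations*, vol. II, Elsevier, 2005.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
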